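\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{\boldsymbol{i}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Universal Approximation Theorem for Hypercomplex-Valued Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Hypercomplex Approximation Theorem}
\institute{}
\maketitle

\begin{abstract}
Single hidden layer networks with a suitable split activation function approximate all continuous functions on compact sets, provided the underlying hypercomplex algebra is non-degenerate. This theorem is due to Vital, Vieira, and Valle. Their proof builds a network for each component of the target and then controls the errors it leaves in the other components. This paper gives a proof in which no such errors arise. The key observation is that two neurons with the same weights, whose biases differ by a real number, have a real-valued difference. The proof takes two paragraphs, does not invoke the approximation theorem for real-valued networks, and needs only one of the bilinear forms of the product to be non-degenerate. As a complement, the same idea determines which algebras yield universal approximators.
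\end{abstract}

\section{Introduction}

The approximation capability of neural networks has been studied since the late 1980s. Cybenko proved by a duality argument that a real-valued multilayer perceptron (MLP) with one hidden layer and a continuous discriminatory activation function is a universal approximator \cite{cybenko}. Analogous results were later obtained for complex numbers and quaternions \cite{arena97,arena98}, Clifford algebras \cite{buchholz}, and tessarines \cite{carniello}.

In 2022, Vital, Vieira, and Valle stated a theorem for all non-degenerate hypercomplex algebras \cite[Theorem~3]{vital}. Its proof appeared in \cite{valle}, and Niemczynowicz and Kycia gave a tensorial version \cite{tensor}. Both works reduce the problem to the real-valued theorem, and both assume that every component of the product is a non-degenerate bilinear form.

The obstacle in such a reduction is that the components of a hypercomplex neuron share their weights. Once the weights are chosen to make one component useful, the others produce unwanted outputs. This paper removes those outputs exactly, by subtracting a second neuron that produces the same ones. What is left is real-valued, and the output weight can place it in any component. The theorem thus becomes a statement about a single space of real functions, which follows at once from the definition of a discriminatory function.

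Section~\ref{sec:algebras} fixes the notation, and Section~\ref{sec:literature} describes the earlier arguments and what we borrow from them. Section~\ref{sec:main} contains the proof, followed by a complement on which the proof does not depend. Section~\ref{sec:conclusion} summarizes the simplifications.

\section{Basic Notions on Hypercomplex Algebras}\label{sec:algebras}

A hypercomplex algebra $\HH$ is a real vector space with a basis $\ii_0=1,\ii_1,\ldots,\ii_n$ and a bilinear product for which $1$ is a two-sided identity \cite{kantor}. Neither associativity nor commutativity is assumed. Real numbers are identified with the multiples of $1$.

For $x\in\HH$, let $\pi_j(x)\in\RR$ be the coefficient of $\ii_j$ in $x$, so that $\pi_0(x)$ is the real part. We write $[x]\in\RR^{n+1}$ for the column of these coefficients and $|x|$ for its Euclidean norm. By bilinearity,
\begin{equation}\label{eq:forms}
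\pi_j(yx)=[y]^T B_j\,[x], \qquad\text{where}\quad B_j=\big(\pi_j(\ii_a\ii_b)\big)_{a,b=0}^{n}.
\end{equation}
Following \cite{vital}, $\HH$ is called \emph{non-degenerate} if $B_0,\ldots,B_n$ are all invertible.

\begin{example}\label{ex:algebras}
Complex numbers, quaternions, and octonions are non-degenerate, since each $B_j$ is a signed permutation matrix. The three-dimensional algebra with $\ii_1^2=\ii_2^2=1$ and $\ii_1\ii_2=\ii_2\ii_1=0$ is degenerate, since the last row of $B_1$ is zero. Its matrix $B_0$, however, is the identity.
\end{example}

For $\vx,\vy\in\HH^N$ we put $\vy^T\vx=\sum_{m=1}^N y_mx_m$. A \emph{linear functional} is always a real-linear map into $\RR$. For a compact $K\subset\HH^N$, the spaces of continuous functions $\mathcal{C}(K,\RR)$ and $\mathcal{C}(K,\HH)$ carry the uniform norm.

\section{Some Earlier Proofs from the Literature}\label{sec:literature}

\subsection{Real-valued case}

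The following notion is Cybenko's \cite{cybenko}, written here on $\HH^N\cong\RR^{(n+1)N}$. Throughout the paper, \emph{measure} means finite signed regular Borel measure.

\begin{definition}[Discriminatory Function]
A continuous $\psi:\RR\to\RR$ is discriminatory on a compact $K\subset\HH^N$ if $\mu=0$ is the only measure on $K$ such that $\int_K\psi(\ell(\vx)+t)\,d\mu(\vx)=0$ for all linear functionals $\ell$ on $\HH^N$ and all $t\in\RR$.
\end{definition}

Cybenko passes from this condition to density through a textbook consequence of the Hahn--Banach and Riesz representation theorems \cite[Theorems~5.19 and~6.19]{rudin}. It is the only outside result we use.

\medskip\noindent\textbf{Duality criterion.}
\emph{A linear subspace $D\subset\mathcal{C}(K,\RR)$ is dense if $\mu=0$ is the only measure on $K$ that annihilates $D$, that is, satisfies $\int_K g\,d\mu=0$ for all $g\in D$.}

\subsection{Hypercomplex-valued case}

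The closest earlier proof is that of Valle, Vital, and Vieira \cite{valle}. It first shows, extending a lemma of Arena et al.\ \cite{arena97}, that for each $j$ every linear functional has the form $\vx\mapsto\pi_j(\vy^T\vx)$. The real-valued approximation theorem then supplies a network for each component of the target, and the lemma lifts each of these networks to $\HH$. The lifted networks have unwanted outputs in the other components. These are made small by moving the corresponding biases to where $\psi$ is nearly zero. Finally, the two kinds of error are combined.

We keep the choice of weights from these works, for $j=0$ only. Its explicit form in terms of $B_0^{-1}$ appears in \cite{ghost}, where the accompanying imaginary outputs are called ghost features. Letting a bias tend to infinity also comes from \cite{cybenko,valle}, and subtracting shifted activations is a familiar way to build bump functions in real-valued networks. The step that we have not found in earlier work is the use of such a subtraction to cancel the imaginary components of a split neuron.

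\section{Universal Approximation by Differences of Neurons}\label{sec:main}

\subsection{Hypercomplex-valued Multilayer Perceptrons}

The split activation function associated with $\psi:\RR\to\RR$ is
\begin{equation}\label{eq:split}
\psi_\HH(u)=\sum_{j=0}^n\psi\big(\pi_j(u)\big)\,\ii_j,\qquad u\in\HH.
\end{equation}

\begin{definition}[$\HH$MLP]
The class $\mathcal{H}_\psi$ consists of the functions
\[
\mathcal{N}(\vx)=\sum_{i=1}^M\alpha_i\,\psi_\HH(\vy_i^T\vx+\theta_i),
\qquad M\in\mathbb{N},\quad \vy_i\in\HH^N,\quad \alpha_i,\theta_i\in\HH.
\]
\end{definition}
Note that $\mathcal{H}_\psi$ is a real vector space.

\subsection{The Theorem and Its Proof}

The following is Theorem~3 of \cite{vital}, with a weaker hypothesis on the algebra.

\begin{theorem}\label{thm:main}
Let $\HH$ be a non-degenerate hypercomplex algebra or, more generally, one for which $B_0$ is invertible. Let $K\subset\HH^N$ be compact, and let $\psi:\RR\to\RR$ be continuous and discriminatory on $K$, with $\lim_{t\to-\infty}\psi(t)=0$. Then, for every $f\in\mathcal{C}(K,\HH)$ and $\epsilon>0$, some $\mathcal{N}\in\mathcal{H}_\psi$ satisfies $|f(\vx)-\mathcal{N}(\vx)|<\epsilon$ for all $\vx\in K$.
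\end{theorem}

\begin{proof}
Let $D\subset\mathcal{C}(K,\RR)$ be the real span of the functions
\[
g_{\ell,t}(\vx)=\psi(\ell(\vx)+t)-\psi(\ell(\vx)),
\]
where $\ell$ is a linear functional and $t\in\RR$. Given $\ell$, write $\ell(\vx)=\sum_m w_m^T[x_m]$ with $w_m\in\RR^{n+1}$, and define $\vy$ by $[y_m]^T=w_m^TB_0^{-1}$. By \eqref{eq:forms}, the real part of $\vy^T\vx$ is $\ell(\vx)$. Adding the real number $t$ changes no other component, so \eqref{eq:split} gives
\begin{equation}\label{eq:key}
\alpha\,\psi_\HH(\vy^T\vx+t)-\alpha\,\psi_\HH(\vy^T\vx)=g_{\ell,t}(\vx)\,\alpha,
\qquad\forall\alpha\in\HH.
\end{equation}
The left-hand side belongs to $\mathcal{H}_\psi$. Taking $\alpha=\ii_0,\ldots,\ii_n$ and forming real linear combinations, we see that $\mathcal{H}_\psi$ contains every function on $K$ whose components all lie in $D$. It therefore suffices to show that $D$ is dense in $\mathcal{C}(K,\RR)$.

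Let $\mu$ be a measure that annihilates $D$. This says that, for each $\ell$, the function
\begin{equation}\label{eq:F}
F_\ell(t)=\int_K\psi(\ell(\vx)+t)\,d\mu(\vx)
\end{equation}
is constant. Since $\ell$ is bounded on $K$, the integrand tends uniformly to $0$ as $t\to-\infty$, so the constant is $0$. As $\psi$ is discriminatory, $\mu=0$. By the duality criterion, $D$ is dense. \qed
\end{proof}

\subsection{A Complement: Which Algebras Yield Universal Approximators}

The cancellation in \eqref{eq:key} holds for every $\psi$. This allows us to drop the limit hypothesis when $\psi$ is discriminatory on all compact sets, as every continuous non-polynomial function is \cite{leshno}. For non-degenerate algebras, such a statement is mentioned without proof in \cite{ghost}, with a reference to \cite{valle}, where a vanishing limit is assumed. We also obtain the exact condition on the algebra. Put
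\[
J=\{j: B_j\text{ is invertible}\}\qquad\text{and}\qquad
W=\operatorname{span}_\RR\{\alpha\ii_j:\alpha\in\HH,\ j\in J\}.
\]

\begin{theorem}\label{thm:sharp}
Let $\psi:\RR\to\RR$ be continuous and discriminatory on every compact subset of $\HH^N$. Then $\mathcal{H}_\psi$ is dense in $\mathcal{C}(K,\HH)$ for every compact $K\subset\HH^N$ if, and only if, $W=\HH$.
\end{theorem}

\begin{proof}
Suppose $W=\HH$, fix $K$, and define $D$ as before. For $j\in J$, choosing $\vy$ with $B_j$ in place of $B_0$ gives
\[
\alpha\,\psi_\HH(\vy^T\vx+t\ii_j)-\alpha\,\psi_\HH(\vy^T\vx)=g_{\ell,t}(\vx)\,(\alpha\ii_j).
\]
The products $\alpha\ii_j$ span $\HH$, so again it suffices to show that $D$ is dense. Let $\mu$ annihilate $D$, so that each $F_\ell$ in \eqref{eq:F} is constant. Choose $\vv\in\HH^N$ such that $K+\vv$ is disjoint from $K$, and let $\nu$ be the translate of $\mu$ to $K+\vv$. For all $\ell$ and $t$,
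\[
\int_{K\cup(K+\vv)}\psi(\ell(\vx)+t)\,d(\mu-\nu)(\vx)=F_\ell(t)-F_\ell(t+\ell(\vv))=0.
\]
Since $\psi$ is discriminatory on $K\cup(K+\vv)$, we get $\mu-\nu=0$. Restricting to $K$ gives $\mu=0$, so $D$ is dense.

Conversely, suppose $W\neq\HH$. Take a linear functional $\lambda$ on $\HH$ and $a\in\HH$ such that $\lambda$ vanishes on $W$ and $\lambda(a)=1$. For each $j\notin J$, choose a nonzero $\vv_j\in\HH^N$ whose entries have coordinate vectors in $\ker B_j$. By \eqref{eq:forms}, $\pi_j(\vy^T\vv_j)=0$ for all $\vy$. Let $\Delta_jh(\vx)=h(\vx+\vv_j)-h(\vx)$, and let $\Delta$ be the product of these commuting operators over $j\notin J$. Every neuron satisfies
\[
\lambda\big(\alpha\,\psi_\HH(\vy^T\vx+\theta)\big)=\sum_{j\notin J}\lambda(\alpha\ii_j)\,\psi\big(\pi_j(\vy^T\vx+\theta)\big),
\]
and $\Delta_j$ sends the $j$th term to zero. Hence $L(f)=\big(\Delta(\lambda\circ f)\big)(\boldsymbol{0})$ vanishes on $\mathcal{H}_\psi$. Now $L$ is a continuous linear functional on $\mathcal{C}(K,\HH)$, where $K$ is the finite set of all subset sums of the $\vv_j$, including $\boldsymbol{0}$. Choose $\ell$ with $\ell(\vv_j)\neq0$ for all $j\notin J$, and put $f(\vx)=e^{\ell(\vx)}a$. Then $L(f)=\prod_{j\notin J}(e^{\ell(\vv_j)}-1)\neq0$, so $f$ is not in the closure of $\mathcal{H}_\psi$. \qed
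\end{proof}

\begin{example}
If $0\in J$, then $W=\HH$. This is the case for the degenerate algebra in Example~\ref{ex:algebras}. For the dual numbers, where $n=1$ and $\ii_1^2=0$, we have $J=\{1\}$ and $W=\RR\ii_1$, so universal approximation fails.
\end{example}

\begin{remark}
Networks with real output weights, over algebras that may lack an identity, are also considered in \cite{valle}. The proof of Theorem~\ref{thm:sharp} applies to them with $\alpha\in\RR$ and $W=\operatorname{span}_\RR\{\ii_j:j\in J\}$. For $\psi$ as in that theorem, such networks are therefore universal approximators exactly when the algebra is non-degenerate.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

The universal approximation theorem of \cite{vital} follows from identity \eqref{eq:key} and the fact that a constant function tending to zero is zero. Compared with the proof in \cite{valle}, the argument is simpler in the following respects:
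\begin{enumerate}
\item The unwanted components cancel identically. There is no auxiliary family of networks depending on a large bias, and there are no errors between components to estimate.
\item Only the real part of the product is used. One matrix inverse replaces the representation of linear functionals in all $n+1$ components, and the hypotheses on $B_1,\ldots,B_n$ disappear.
\item The real-valued approximation theorem is not needed. The only outside ingredient is the duality criterion, on which Cybenko's proof of that theorem already rests.
\end{enumerate}

\subsubsection*{Acknowledgment.}
The converse part of Theorem~\ref{thm:sharp} annihilates a sum of ridge functions by a product of difference operators. This is a standard device in ridge function theory; see \cite{pinkus}. That degenerate algebras can obstruct approximation was observed for Clifford algebras in \cite{buchholz}.

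\end{document}
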